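# Optimal Schwarz Methods with Cross Points: Iteration Dependent Transmission Conditions Solve Discrete Problems on ℓ×ℓ Checkerboards in 2ℓ+O(1) Iterations or O(log ℓ) Double Sweeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a sequence of $J$ subdomains, Schwarz methods with transparent transmission conditions give the exact solution after $J$ parallel iterations or one double sweep. This fact underlies the sweeping preconditioners for the Helmholtz equation. We study how fast a Schwarz method can terminate when there are cross points, the medium is arbitrary, and each subdomain receives only the Dirichlet and Neumann traces of its neighbors.

We work at the matrix level and let the transmission matrices depend on the iteration. We assume that each interface unknown belongs to two subdomains, that the interfaces have comparable sizes above a fixed threshold, and that the Dirichlet problems on one and on two adjacent subdomains are well posed. For every such invertible system on an $\ell\times\ell$ checkerboard, we construct transmission conditions that give the exact solution after $2\ell+C$ parallel iterations, whereas $2\ell-1$ are necessary in general. We also construct conditions that give it after $C\log\ell$ double sweeps. The constant $C$ does not depend on $\ell$, the mesh, the coefficients or the frequency.

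On three dimensional checkerboards we obtain $O(\ell)$ iterations. On arbitrary decompositions of bounded degree we obtain $O(J)$ iterations under one further solvability condition, which we show to be necessary. The proofs use part of the interface residual as a memory, in which the Schwarz iteration carries out a block LU solve.

## 1. Introduction

Cross points obstruct the finite termination of Schwarz methods for three reasons. First, the transparent condition of a subdomain couples all its faces, while the data on these faces come from different, mutually inconsistent iterates. Second, block elimination creates fill between subdomains that are not adjacent. Finally, a Schwarz method has no evident place to store information in transit, since each solve discards the previous subdomain solution.

Without cross points the situation is well understood. Gander and Zhang [6] showed that sweeping preconditioners, source transfer, single layer potential and polarized trace methods all approximate an optimal Schwarz method, which terminates after one double sweep. For general decompositions, they formulated an exact method, following [5], in which every subdomain communicates with every other one. This leaves the question of how many iterations are needed when only neighbors communicate. On an $\ell\times\ell$ checkerboard, information needs $2\ell-1$ iterations to pass from one corner to the opposite one. In a reflecting medium, waves cross the domain many times, and one might expect a much larger count.

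The purpose of this paper is to show that at the discrete level $2\ell+O(1)$ iterations suffice, however strong the reflections are, and that $O(\log\ell)$ double sweeps suffice as well. We need well posed Dirichlet problems on one and on two subdomains, interfaces of comparable and not too small size, and no unknowns on the cross points themselves. No symmetry, definiteness, absorption or nontrapping condition is needed. Theorem 2.1 gives the precise statement, together with bounds for more general decompositions.

Our transmission conditions are the generalized Robin conditions of [6]. They change from one iteration to the next, as [6] permits, so the methods are not stationary. Like transparent conditions, they depend on the whole system matrix and act on the whole boundary of a subdomain. The constants are large. The results describe what transmission conditions can achieve, and are not a proposal for a practical solver.

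Sections 2 to 4 present the algorithms, the result and earlier work. Sections 5 and 6 show that Schwarz methods can execute a general class of distributed linear programs. Sections 7 and 8 construct the programs that prove the theorem.

## 2. Underlying fundamental algorithms

### 2.1. Domain decomposition

We consider a complex linear system $Au=f$ and $J\ge2$ non-overlapping subdomains. Each unknown is either interior to one subdomain, or lies on the *face* $a=\{j,l\}$ shared by exactly two subdomains. The face $a$ carries $m_a$ unknowns. Subdomains and faces are the vertices and edges of a connected simple graph $G$, in which cross points appear as cycles. Two faces are *adjacent* if they belong to a common subdomain.

Let $R_j$ be the restriction to the interior unknowns $I$ and face unknowns $\Gamma$ of subdomain $j$. We assume that the system is assembled from local contributions,

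$$
A=\sum_jR_j^TA_jR_j,\qquad f=\sum_jR_j^Tf_j,\qquad A_j=\begin{bmatrix}A_j^{II}&A_j^{I\Gamma}\\ A_j^{\Gamma I}&A_j^{\Gamma\Gamma}\end{bmatrix}.
$$

The local Dirichlet-to-Neumann (DtN) matrix is $\Lambda_j:=A_j^{\Gamma\Gamma}-A_j^{\Gamma I}(A_j^{II})^{-1}A_j^{I\Gamma}$.

### 2.2. Transmission conditions

A subdomain iterate $u_j$ has the Dirichlet trace $d_j:=u_j^\Gamma$ and the Neumann trace $\nu_j:=(A_ju_j-f_j)^\Gamma$. On the face $a=\{j,l\}$, subdomain $j$ receives $\hat d_{j,a}:=d_{l,a}$ and $\hat\nu_{j,a}:=-\nu_{l,a}$. Given square matrices $Q_j$ and $P_j$, it solves

$$
(A_ju_j-f_j)^I=0,\qquad Q_j\nu_j+P_jd_j=Q_j\hat\nu_j+P_j\hat d_j. \tag{2.1}
$$

The Dirichlet condition is $Q_j=0$, $P_j=I$. We call a condition *facewise* if $Q_j$ and $P_j$ are block diagonal with respect to the faces.

**Algorithm 1 (parallel Schwarz method).** In iteration $n$, solve (2.1) for all $j$, with matrices $Q_j^n$, $P_j^n$ and the traces of iteration $n-1$.

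**Algorithm 2 (double sweep Schwarz method).** Solve (2.1) successively for $j=1,\dots,J$, and then for $j=J,\dots,1$, always with the newest traces. The matrices may change from one half sweep to the next. On a checkerboard the numbering is lexicographic.

### 2.3. The number of iterations

The *double cover* $\tilde G$ of $G$ has the vertices $(j,0)$ and $(j,1)$, and an edge $\{(j,0),(l,1)\}$ for each ordered pair of adjacent subdomains. Placing $A_j$ at both copies of $j$ and assembling over $\tilde G$ gives a matrix $\tilde A$. We use the following assumptions.

- **(A1)** $A$ is invertible. The Dirichlet problems on each subdomain, and on each union of two adjacent subdomains, are uniquely solvable.
- **(A2)** Each subdomain has at most $\Delta$ faces, and $m\le m_a\le\beta m$ for all faces.
- **(A3)** $\tilde A$ is invertible.
- **(A4)** For distinct faces $a,b$ of any subdomain $j$, the block $(\Lambda_j)_{ba}$ has rank at least $m$.

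If $G$ is bipartite, as for a checkerboard, then $\tilde G$ consists of two copies of $G$, and (A3) follows from (A1).

A graph is a *$\gamma$-distorted grid* of side $\ell$ and dimension $d$ if some map $\phi$ from its vertices onto $\{0,\dots,\ell-1\}^d$ satisfies

$$
\gamma^{-1}\operatorname{dist}(y,z)-\gamma\le|\phi(y)-\phi(z)|_1\le\gamma\operatorname{dist}(y,z).
$$

**Theorem 2.1.** *There is a number $m_0=m_0(\Delta)$ with the following property. Assume (A1) and (A2) with $m\ge m_0$. In each case below there exist iteration dependent transmission matrices, independent of $f$ and of the initial guess, such that all problems (2.1) are uniquely solvable and $u_j=R_jA^{-1}f$ for all $j$ after at most*

*(a) $2\ell+C$ iterations of Algorithm 1, if $G$ is the $\ell\times\ell$ grid;*

*(b) $C\log\ell$ double sweeps of Algorithm 2, if $G$ is the $\ell\times\ell$ grid;*

*(c) $C\ell$ iterations of Algorithm 1, if (A3) holds and each component of $\tilde G$ is a $\gamma$-distorted grid of side $\ell$ and dimension 2 or 3;*

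*(d) $CJ$ iterations of Algorithm 1, if (A3) holds.*

*The constant $C$ depends only on $\Delta$ and $\beta$, and in (c) on $\gamma$. If (A4) holds too, the conditions in (c) and (d) can be chosen facewise.*

**Remark 2.2.** Suppose $G$ is a distorted grid. If $G$ is bipartite, or if every vertex is within bounded distance of a triangle, then the components of $\tilde G$ are distorted grids as well. In the second case this holds because the two copies of each vertex are at bounded distance. Thus (c) is not restricted to Cartesian decompositions.

The next result shows that (a) is sharp up to the additive constant, and (c) up to the constant factor.

**Proposition 2.3.** *Suppose a source in the interior of subdomain $j$ produces a solution that does not vanish on subdomain $l$. Then, for any well posed transmission conditions, Algorithm 1 with zero initial guess needs at least $\operatorname{dist}(j,l)+1$ iterations.*

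*Proof.* A subdomain with zero source and zero incoming traces computes zero. By induction, $u_i^n=0$ for every subdomain $i$ with $\operatorname{dist}(j,i)\ge n$. ∎

## 3. The Helmholtz equation

We discretize $-\nabla\cdot(\alpha\nabla u)-\omega^2\kappa^{-1}u=f$ on a square or cube by the five or seven point scheme

$$
\sum_{y\sim x}\alpha_{xy}(u_x-u_y)+\big(b_x-\mathrm i\omega b_x'-\omega^2h^2/\kappa_x\big)u_x=h^2f_x .
$$

The coefficients $\alpha_{xy}=\alpha_{yx}>0$ and $\kappa_x>0$ are arbitrary. The terms $b_x,b_x'\ge0$ account for Dirichlet, Neumann or impedance boundary conditions. We split the cells into $\ell^d$ subdomains with $n^d$ cells each.

Between neighboring cells $x,y$ of different subdomains we insert a face unknown $z$. We replace $\alpha_{xy}(u_x-u_y)$ by $2\alpha_{xy}(u_x-z)$, do the same in the equation for $y$, and add the equation

$$
2\alpha_{xy}(z-u_x)+2\alpha_{xy}(z-u_y)=0 .
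$$

Its two terms are the two Neumann traces. The new system is equivalent to the old one, has the form of Section 2.1, and satisfies (A2) with $m=n^{d-1}$ and $\beta=1$.

**Corollary 3.1.** *There are absolute constants $n_0$ and $C$ such that the following holds for $n\ge n_0$, $\ell\ge2$, every medium, and all but finitely many $\omega$. The least number of iterations in which iteration dependent conditions can make Algorithm 1 exact lies between $2\ell-1$ and $2\ell+C$ if $d=2$, and between $3\ell-2$ and $C\ell$ if $d=3$. In both dimensions, $C\ell$ iterations suffice with facewise conditions.*

*Proof.* For $\omega=\mathrm i$, the matrix $A$ is an irreducible, symmetric positive definite M-matrix. Its principal submatrices are then invertible, and $A^{-1}$ has positive entries. Principal minors and entries of $A^{-1}$ are rational in $\omega$. Hence (A1) and the hypothesis of Proposition 2.3 hold for all but finitely many $\omega$.

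It remains to verify (A4). Take a homogeneous local solution with zero Dirichlet trace off the face $a$, and zero Neumann trace on the face $b$. It vanishes on the cell layer next to $b$. If $a$ is opposite to $b$, the equations show layer by layer that the solution and its trace on $a$ vanish.

Otherwise, number the cells so that $b$ is next to $x_2=1$ and $a$ is next to $x_1=1$. Marching in $x_2$ gives $u=0$ for $x_2\le x_1$. Suppose $u=0$ for $x_2-x_1\le k$, where $0\le k<n$. Use the equations on the diagonal $x_2-x_1=k$ in decreasing order of $x_2$, starting at $x_2=n$. They give $u=0$ on the next diagonal, and finally a zero trace on $a$ at $x_2=k+1$. By induction the whole trace vanishes, so $(\Lambda_j)_{ba}$ is invertible. ∎

## 4. Direct and iterative solvers for decompositions with cross points

Non-overlapping Schwarz methods with Robin conditions go back to Lions [15]. Nataf, Rogier and de Sturler [16] proved termination in $J$ iterations for strips, and Nier [17] treated graphs without cycles. Gander and Kwok [5] obtained two iterations for any decomposition by using global communication. A nonlocal exchange is also used by Claeys and Parolin [2] to obtain geometric convergence. The survey [7] discusses finite termination with cross points as an open problem. It also interprets the block LU factorization on a checkerboard as a double sweep, but the fill in the factors couples subdomains that share no face.

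For special media, much more is known. Leng and Ju [13, 14] constructed parallel and diagonal sweeping methods with perfectly matched layers, and proved finite termination for constant media and certain layered ones. L-sweeps [18] are a related method. Galkowski, Gong, Graham, Lafontaine and Spence [3] proved that, for constant wave speed, an overlapping method on an $\ell\times\ell$ checkerboard has error $O(\omega^{-\infty})$ after $2\ell-1$ iterations. For smooth nontrapping media, their count is governed by the number of subdomains a ray can visit. These methods are practical, but they rely on the behavior of rays. Theorem 2.1(a) reaches the count for constant media, up to an additive constant, without any such assumption.

Our proof borrows several ideas. The relation between Robin iterations and alternating direction methods, with parameters that vary with the iteration, is classical; see [4]. In decentralized control, it is known that time varying controllers can signal to each other through the system they control [1, 11]. A related use of local operations for stabilization in finite time appears in [9]. Nested dissection is due to George [8], and the matrix–vector products of Section 7 are of systolic type [12]; see also [19] for nested dissection on processor arrays. What we add is a simulation whose capacity is proportional to the interface size and whose signals cross one subdomain per iteration, together with the schedule of Section 8. These give the mesh independence and the additive constant.

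## 5. Substructured form of Schwarz methods

We use Dirichlet conditions in the first iteration or half sweep. From then on, the error in subdomain $j$ satisfies the homogeneous interior equations. It is determined by its Dirichlet trace $e_j$, and its Neumann trace is $\Lambda_je_j$. On $a=\{j,l\}$ we set

$$
\hat e_{j,a}:=e_{l,a},\qquad \rho_{j,a}:=(\Lambda_j\hat e_j)_a+(\Lambda_le_l)_a .
$$

**Lemma 5.1.** *Every uniquely solvable problem (2.1) gives an update*

$$
e_j\gets\hat e_j-X_j\rho_j , \tag{5.1}
$$

*and every matrix $X_j$ arises in this way. If $X_j$ has only one nonzero block, which is on the diagonal, the condition can be chosen facewise.*

*Proof.* The exact solution satisfies (2.1). Hence the new error satisfies

$$
(Q_j\Lambda_j+P_j)(e_j-\hat e_j)=-Q_j\rho_j .
$$

The problem is uniquely solvable exactly when $Q_j\Lambda_j+P_j$ is invertible, and then $X_j=(Q_j\Lambda_j+P_j)^{-1}Q_j$. Given $X_j$, we take $Q_j=X_j$ and $P_j=I-X_j\Lambda_j$.

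For a single block $X_a$, we take instead $Q=X_a$ and $P=I-X_a(\Lambda_j)_{aa}$ on $a$, and Dirichlet conditions elsewhere. Then $e_j-\hat e_j$ vanishes off $a$, and equals $-X_a\rho_{j,a}$ on $a$. ∎

### 5.1. The parallel method

We place $e_j^n$ at the vertex $(j,\,n\bmod2)$ of $\tilde G$. Each face of $\tilde G$ has exactly one end of this parity, and we say that this end is *in charge* of the face in iteration $n$. The traces $e_j^n$ therefore form one vector $e^n$, with one block per face of $\tilde G$.

Let $\tilde S$ be assembled from the $\Lambda_j$ over $\tilde G$. It is the interface Schur complement of $\tilde A$. Then (5.1) becomes

$$
e^n=e^{n-1}-X^n\tilde Se^{n-1}, \tag{5.2}
$$

where $X^n$ is block diagonal, with an arbitrary block for each vertex in charge.

**Proposition 5.2.** *If (A1) holds and (A3) fails, there is an initial guess for which Algorithm 1 does not converge for any sequence of well posed transmission conditions.*

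*Proof.* Take initial errors that satisfy the homogeneous interior equations, with $0\ne e^0\in\ker\tilde S$. By (5.2), $e^n=e^0$ for all $n$. ∎

Different components of $\tilde G$ involve different pairs $(j,n)$, so they can be controlled independently. For Algorithm 1, we let $\mathcal G$ be one component, and $S$ and $e$ the corresponding parts of $\tilde S$ and $e^n$. A *step* is one iteration.

### 5.2. The double sweep method

For Algorithm 2, we let $\mathcal G=G$, assemble $S$ from the $\Lambda_j$ over $G$, and call a half sweep a *step*. The subdomain that is visited first is *in charge* of a face. We only use matrices $X_j$ whose block rows vanish on the faces of which $j$ is not in charge.

The subdomain visited second then copies the trace of the first. Hence, after every step, the $e_j$ are restrictions of a single vector $e$. During a step, each block of $e$ is updated once, and

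$$
\rho_{j,a}=S_{aa}e_a+\sum_{b\ne a}S_{ab}e_b' . \tag{5.3}
$$

Here $e_a$ is the current value, and $e_b'$ is either the current value or the value at the start of the step. The second possibility occurs because a neighbor that has not yet been visited supplies its old Neumann trace.

### 5.3. Face moves

In both settings, $S$ is invertible under the hypotheses of Theorem 2.1, and $S_{ab}=0$ unless $a$ and $b$ are equal or adjacent. Each $S_{aa}$ is the Schur complement of a Dirichlet problem on two subdomains, so it is invertible by (A1). A step with Dirichlet conditions leaves $e$ unchanged. Our goal is to reach $e=0$.

**Lemma 5.3.** *For any set of pairwise non-adjacent faces and any matrices $X_a$, one step with facewise conditions performs the* face move

$$
e_a\gets e_a-X_a(Se)_a
$$

*on these faces, and leaves all others unchanged.*

*Proof.* Apply Lemma 5.1 to the vertices in charge of these faces, and use Dirichlet conditions elsewhere. In (5.3), no face adjacent to a chosen face changes, so $\rho_{j,a}=(Se)_a$. ∎

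## 6. Optimized Schwarz methods as distributed programs

### 6.1. A memory in the residual

A subdomain can add to the error on its faces, but it observes only the residual. We first find components of the residual that can be set independently of each other.

**Lemma 6.1.** *Let $4\Delta W\le m$. There are matrices $E_a\in\mathbb C^{m_a\times W}$ with orthonormal columns such that $F_a:=E_a^*S_{aa}^{-1}$ satisfies $F_aS_{ab}E_b=\delta_{ab}I$ for all faces $a,b$.*

*Proof.* We choose the $E_a$ one after another. For each adjacent face $b$ already treated, we require the columns of $E_a$ to be orthogonal to those of $S_{aa}^{-1}S_{ab}E_b$ and of $(S_{bb}^{-1}S_{ba})^*E_b$. There are at most $2(\Delta-1)$ adjacent faces. We thus impose at most $4(\Delta-1)W$ linear conditions, which leave a subspace of dimension at least $W$. These conditions give the identities for $a\ne b$. For $a=b$ the identity is $E_a^*E_a=I$. ∎

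Complete each $E_a$ to a unitary matrix $[E_a\;Z_a]$, and let $E,F,Z$ be the block diagonal matrices with these blocks. Put

$$
x:=FSe,\qquad v:=Z^*e,\qquad \bar Z:=(I-EFS)Z,\qquad \bar S:=S\bar Z .
$$

We have $FSE=I$, $FS\bar Z=0$, $Z^*E=0$ and $Z^*\bar Z=I$. Therefore $(x,v)$ are coordinates for $e$, and

$$
e=Ex+\bar Zv,\qquad Se=SEx+\bar Sv . \tag{6.1}
$$

The matrix $\bar S$ is injective, and it couples only faces at distance at most two.

We regard $x_a\in\mathbb C^W$ as the memory of face $a$. Adding $E_ay$ to $e_a$ adds $y$ to $x_a$ and changes no other coordinate. In particular, the face move with $X_a=E_a(I-T_a)F_a$ performs

$$
x_a\gets T_ax_a \tag{6.2}
$$

for any matrix $T_a$.

**Lemma 6.2.** *In one step, every vertex can replace the memory of the faces in its charge by any linear function of the current memory of all its faces. The vector $v$ does not change.*

*Proof.* Let a superscript $(j)$ denote restriction to the faces of $j$. Let $T_j$ be the desired map on $x^{(j)}$, which leaves the faces not in its charge unchanged. Take $X_j=E^{(j)}(I-T_j)F^{(j)}$. It suffices to show that $F_a\rho_{j,a}=x_a$.

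For Algorithm 1 this follows from (5.2). For Algorithm 2, the difference $e_b'-e_b$ in (5.3) lies in the range of $E_b$, and is annihilated by $F_aS_{ab}$. ∎

### 6.2. Programs

Fix an integer $\mu$, and set

$$
w:=\Big\lfloor\frac{m}{4\Delta(8\mu+3)}\Big\rfloor,\qquad W:=(8\mu+3)w .
$$

We assume $w\ge1$. A *word* is a vector in $\mathbb C^w$, so each face has a memory of $8\mu+3$ words. A block matrix indexed by vertices or faces has *range* $r$ if its blocks vanish between places at distance greater than $r$.

**Definition 6.3.** A *program* acts on $v$ and on $\mu$ words per vertex of $\mathcal G$, which are initially zero. A *track* $\xi=(\xi_z)$ consists of one word at each vertex. With arbitrary matrices of range at most $r$, the instructions are:

1. *Local:* apply a matrix to the collection of all words.
2. *Read:* $\xi\gets\xi+Y\bar Sv$.
3. *Write:* $v\gets v-U\xi$.
4. *Run of length $t$* (Algorithm 1 only): perform $t$ successive local instructions of range one, called *cycles*.
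5. *Scan* (Algorithm 2 on a checkerboard only): for one of the four grid directions $\delta$ and given $\theta_z\in\{0,1\}$, perform $\xi_z\gets\xi_z+\theta_z\xi_{z-\delta}$ successively along every grid line in direction $\delta$.

**Theorem 6.4.** *The Schwarz method can execute any program, using $t+O(1)$ steps for a run of length $t$ and $O(1)$ steps for any other instruction. The constants depend only on $\Delta$, $\mu$ and $r$. If the program maps every $v$ to zero, then $e=0$ is reached with $O(1)$ additional steps. Under (A4), instructions 1–3 need only facewise conditions.*

*Proof.* On each face, we reserve $2\mu$ words for the program words of its two ends. Each vertex keeps its program words on one of its faces. We also reserve $2\mu$ message words and one buffer word. We call these $4\mu+1$ words *operands*. The remaining $4\mu+2$ are scratch words.

At the start we erase all words by (6.2). This takes $O(1)$ steps, since the faces split into $O(1)$ sets of pairwise non-adjacent faces. Between instructions, only program words are nonzero. At the end we erase all words again, and if $v=0$, then $e=0$ by (6.1).

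*Transfers.* By Lemma 6.2, a word $\xi$ on a face $a$ can be added to a word $\eta$ on an adjacent face $b$ within two steps, since the common vertex is in charge of $b$ in one of them.

Under (A4) we can use face moves instead. Choose $U_0\in\mathbb C^{m_a\times w}$ and $Y_0\in\mathbb C^{w\times m_b}$ with

$$
Y_0S_{ba}U_0=I,\qquad F_cS_{ca}U_0=0,\qquad Y_0S_{bc}E_c=0\quad\text{for all faces }c .
$$

The last two conditions restrict the columns of $U_0$ and the rows of $Y_0$ to subspaces of codimension at most $(2\Delta-1)W$ each. On these subspaces $S_{ba}$ has rank at least $m-(4\Delta-2)W\ge w$, so the choice is possible. Now perform four face moves:

$$
\eta\gets\eta-Y_0(Se)_b,\qquad e_a\gets e_a+U_0\xi,\qquad \eta\gets\eta+Y_0(Se)_b,\qquad e_a\gets e_a-U_0\xi .
$$

Changing $\eta$ does not change $Y_0(Se)_b$. The second move changes no word, and increases $Y_0(Se)_b$ by $\xi$. The net effect is $\eta\gets\eta+\xi$.

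With either method, transfers at mutual distance greater than two can be done simultaneously.

*Local instructions.* We show that any matrix of bounded range can be applied to the operands. Each new operand is a sum of $O(1)$ terms, and each term is a $w\times w$ matrix times a nearby old operand. Associate with each term a shortest path of faces from its source to its destination. Since degrees are bounded, a greedy coloring splits the terms into $O(1)$ classes, within which the paths are at distance greater than two.

We treat the classes in turn. We form each term in one scratch word by (6.2), and transfer it along its path, erasing the copies left behind. At the destination we add it to one of the other $4\mu+1$ scratch words, which collect the results. Finally we copy the results to the operands and erase the scratch words.

*Reading.* We split $Y$ into its blocks $Y_{za}$, and these into $O(1)$ classes in which the faces $a$ are distinct and pairwise non-adjacent. For one class, a face move places $Y_{za}(Se)_a$ in the empty buffer of $a$. By (6.1),

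$$
Y_{za}(\bar Sv)_a=Y_{za}(Se)_a-Y_{za}(SEx)_a ,
$$

where $x$ is the memory before this move. The last term depends only on nearby program words, which the move did not change. One local operation therefore adds $Y_{za}(\bar Sv)_a$ to $\xi_z$ and erases the buffer.

*Writing.* We split $U$ into classes of blocks $U_{az}$ in the same way. For one class, let $q$ have the blocks $q_a=U_{az}\xi_z$. Subtracting $Zq$ from $e$ subtracts $q$ from $v$, and $FSZq$ from $x$.

We first use a local operation to copy each $\xi_z$ to the buffer of $a$, and at the same time to add to the program words their components of $FSZq$. A face move then subtracts $Z_aU_{az}$ times the buffer from $e_a$. This performs the required change of $v$ and restores the program words. We erase all other words by (6.2).

*Runs.* The graph $\mathcal G$ is bipartite, and its two vertex classes are in charge alternately. Let $\sigma_z(\tau)$ denote the program words of $z$ after $\tau$ cycles. We maintain the following state for $\tau\ge1$. Each vertex $y$ that will be in charge next holds $\sigma_y(\tau-1)$. Each other vertex $z$ holds $\sigma_z(\tau)$, and the message words on all its faces contain $\sigma_z(\tau-1)$ and $\sigma_z(\tau)$.

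From these data, $y$ can compute first $\sigma_y(\tau)$ and then $\sigma_y(\tau+1)$. By Lemma 6.2, a single step thus produces the state for $\tau+1$. The state for $\tau=1$ is set up by a local operation, followed by a Dirichlet step if the parity requires it. When $\tau=t$, another local operation computes the missing $\sigma_y(t)$ and erases the messages.

*Scans.* A local operation copies $\xi_z$ to a message word on the face $\{z,z+\delta\}$. Consider a half sweep that visits $z$ before $z+\delta$. Then $z$ is in charge of this face, and the face $\{z-\delta,z\}$ has already been updated. By Lemma 6.2, this half sweep performs the recursion. A local operation copies the results back, treats the last vertex of each line, and erases the messages. ∎

## 7. Block LU factorizations as Schwarz methods

It remains to find short programs that map $v$ to zero. Each program below uses a number $\mu$ of tracks that is bounded by an absolute constant. This fixes $m_0=4\Delta(8\mu+3)$. From now on, the constants in $O(\cdot)$ depend only on $\Delta$, $\beta$ and $\gamma$.

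The matrix $H:=\bar S^*\bar S$ is Hermitian positive definite and has bounded range. A read instruction can therefore deliver to a track any function of $Hv$ of bounded range. Working with $H$ ensures that no pivot block is singular.

Our programs run on a set of *nodes*. In (b) and (d), these are the vertices of $\mathcal G$. In (c), they are the points $z$ of the grid, each represented by one vertex in $\phi^{-1}(z)$. Bounded range then has the same meaning in the grid and in $\mathcal G$, so a cycle of the grid is a local instruction. We attach each block $v_a$ to a nearest node. Each node then carries at most $pw$ entries of $v$, with $p=O(1)$.

### 7.1. Arbitrary decompositions

**Lemma 7.1.** *Let $D$ be a connected set of nodes, and let $\mathcal V$ be a space of vectors supported in $D$. The $H$-orthogonal projection of $v$ onto $\mathcal V$ can be subtracted from $v$ by $O(|D|)$ instructions of types 1–3, using only words in $D$.*

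*Proof.* The vertices of a connected graph can be ordered cyclically so that consecutive ones are at distance at most three [10]. One local instruction thus rotates a track by one position. During $|D|$ rotations, each node sees every word of the track. We can therefore add any linear function of one track to another in $O(|D|)$ instructions.

Split an $H$-orthonormal basis of $\mathcal V$ into matrices $V_1,\dots,V_p$ with at most $|D|w$ columns each. For $i=1,\dots,p$ we do the following. We read $(Hv)|_D$ in $p$ portions of one track each, and accumulate $y=V_i^*Hv$ in a single track. We then form $V_iy$ in $p$ portions, and subtract them from $v$. Since $V_i^*HV_k=0$ for $i\ne k$, the product of the maps $I-V_iV_i^*H$ equals $I-\sum_iV_iV_i^*H$. ∎

*Proof of Theorem 2.1(d).* Apply Lemma 7.1 with all nodes, of which there are at most $2J$, and with the whole space as $\mathcal V$. Then use Theorem 6.4. ∎

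The same program proves (a)–(c) when $\ell$ is bounded. We may therefore assume that $\ell$ exceeds any fixed constant.

### 7.2. Nested dissection

Let the nodes form a grid of dimension $d\in\{2,3\}$. A *box* is a product of intervals whose lengths are within a factor of four of each other. A *layer* of a box is the set of its nodes with a given last coordinate.

**Lemma 7.2.** *Let $\xi$ and $\eta$ each be stored, with one word per node, in a layer of a box with longest side $L$. For any matrix $B$, the update $\eta\gets\eta+B\xi$ takes $O(L)$ cycles within the box. If $d=2$, it can also be done with $O(1)$ local instructions and scans. Disjoint boxes can be treated simultaneously.*

*Proof.* The nodes of an interval can be ordered cyclically with gaps of at most two, so a rotation by one position takes two cycles. If $d=2$, we move a copy of $\xi$ to the layer of $\eta$ and rotate it past all nodes of that layer.

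If $d=3$, we copy $\xi$ to every layer. Each pair of positions in a layer is aligned by exactly one pair $(k_1,k_2)$ of rotations in the two horizontal directions. We distribute the values of $k_2$ among the layers, at most four to each. For each of its values of $k_2$, a layer runs through all $k_1$, and its nodes accumulate the corresponding terms of $B\xi$. Finally we sum the results vertically into the layer of $\eta$. Each stage takes $O(L)$ cycles.

For the second claim, note that two scans and a local instruction deliver the sum of the words on a line segment to all its nodes. The factors $\theta_z$ separate different segments. We use such sums along columns to copy $\xi$ to every row. We then assign the words of $B\xi$ to the rows, at most four to each, and treat one word per row at a time. Each node multiplies its copy by the appropriate block of $B$, and a sum along the row gives the word. We keep it only in the column of its destination, and a sum along that column delivers it. ∎

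Let $r_H$ be the range of $H$. The *rim* $\partial D$ of a box $D$ consists of its nodes within distance $r_H$ of $\mathbb Z^d\setminus D$. We put $D^\circ:=D\setminus\partial D$, so that $H$ does not couple $D^\circ$ to nodes outside $D$. There is an integer $K=O(1)$ such that the entries of $v$ on the rim of any box fit into $K$ of its layers, with one word per node.

Partition the grid into *top boxes*, whose sides are at least $2K$ and within a factor of two of each other. Bisect each of them in all directions, as evenly as possible, and repeat as long as the shortest side is at least $4K$. All resulting sets are boxes with sides at least $2K$. The undivided ones, called *leaves*, have bounded size. Let $\Sigma$ be the union of their rims.

**Algorithm 3 (program that annihilates $v$).**

1. Subtract from $v$ its $H$-orthogonal projection onto the vectors that vanish on $\Sigma$.
2. Read $g:=Hv$ on $\Sigma$.
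3. Compute $(H^{-1}g)|_\Sigma$ in the memory, and subtract it from $v$ on $\Sigma$.
4. Repeat step 1.

After step 1, $g$ vanishes off $\Sigma$, so step 2 determines it. After step 3, $v$ vanishes on $\Sigma$. Step 4 therefore gives $v=0$. The interiors of different leaves are not coupled by $H$, so steps 1 and 4 take $O(1)$ instructions by Lemma 7.1.

We now describe step 3. For each box put

$$
g_D:=g|_{\partial D}-H_{\partial D,D^\circ}H_{D^\circ,D^\circ}^{-1}\,g|_{D^\circ},\qquad v_D:=(H^{-1}g)|_{\partial D}.
$$

Eliminating the unknowns in $D^\circ$ from $Hv=g$ changes only the equations on $\partial D$, and gives them the right hand side $g_D$. For a leaf, $g_D=g|_{\partial D}$.

For a box with children $D'$, we can first eliminate the interiors of the children, and then the other nodes of $D^\circ$. Both these nodes and $\partial D$ lie on the rims of the children. Hence $g_D$ is a linear function of the $g_{D'}$. By back substitution, the $v_{D'}$ are linear functions of $v_D$ and the $g_{D'}$. These relations define an *upward pass* and a *downward pass* in each top box. Between the passes we need the product

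$$
(v_D)_{D\text{ top}}=B\,(g_D)_{D\text{ top}}, \tag{7.1}
$$

where $B$ is the inverse of the Schur complement of $H$ on the rims of the top boxes.

**Lemma 7.3.** *All vectors $g_D$ and $v_D$ can be stored in two tracks. The reading and writing in steps 2 and 3 take $O(1)$ instructions. In a top box with longest side $L$, each pass takes at most $C_0L$ cycles, where $C_0=O(1)$ does not depend on the partition. If $d=2$, each pass can also be done with $O(\log L)$ local instructions and scans.*

*Proof.* We store $g_D$ and $v_D$ in the first $K$ layers of the upper half of $D$. A descendant of $D$ lies in one of the two halves of $D$. Its own storage begins at least $K$ layers above its bottom. Hence no two boxes use the same node.

Since the leaves have bounded size, their vectors are read and written by instructions of bounded range. Treating one box in a pass requires $O(K^2)$ updates of the kind in Lemma 7.2, which we perform one after another. Boxes of the same generation are treated simultaneously. There are $O(\log L)$ generations, and their side lengths decrease geometrically. ∎

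*Proof of Theorem 2.1(b) and (c).* Take the whole grid as the only top box. Then (7.1) consists of $O(K^2)$ further updates as in Lemma 7.2. Algorithm 3 thus takes $O(\ell)$ instructions of types 1–3. If $d=2$ and scans are available, it takes $O(\log\ell)$ instructions. Theorem 6.4 gives both claims. The programs for (c) and (d) use only instructions 1–3, which also proves the statement on facewise conditions. ∎

## 8. Optimal parallel Schwarz methods for checkerboards

To obtain $2\ell+C$, we use the fact that only data near the corners have to travel almost the full diameter. Data at distance $s$ from the corners can afford a delay proportional to $s$. We therefore grade the top boxes toward the four corners, and evaluate (7.1) along nearly shortest paths.

*Proof of Theorem 2.1(a).* Let $\ell'\in\{\ell-1,\ell\}$ be even, and take an $\ell'\times\ell'$ subgrid of $\mathcal G$ as the set of nodes. We will perform the upward passes, the product (7.1) and the downward passes in a single run of length $2\ell'+O(1)$. The rest of Algorithm 3 takes $O(1)$ instructions, so the claim then follows from Theorem 6.4. All distances below are $\ell^1$ distances.

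*The top boxes.* Let $M:=\lceil C_0\rceil$, and assume $\ell'/2\ge4MK$. In each quadrant, we use coordinates $(z_1,z_2)\in[0,\ell'/2)^2$ measured from its outer corner.

Start with $s=\ell'/2$. As long as $s\ge4MK$, put $s':=\lceil s/2\rceil$, and cut each of $[0,s')$ and $[s',s)$ into $M$ nearly equal intervals. Their products divide the shell $[0,s)^2\setminus[0,s')^2$ into $3M^2$ top boxes, with sides between $2K$ and $s'/M+1$. Then continue with $s'$ in place of $s$. The square that finally remains at the corner is one more top box. Its side is at least $2K$ and less than $4MK$.

*The hubs.* The diagonal nodes $(i,i)$ of the four quadrants are called *hubs*, and $i$ is the *index* of the hub. Each row and each column of the grid contains exactly two hubs.

In the corner square, and in the boxes of a shell with $z_1\ge s'$, we use rows as layers. A word of (7.1) stored at $(z_1,z_2)$ in such a box is assigned to the hub $(z_1,z_1)$. In the other boxes, we use columns as layers and assign the word to the hub $(z_2,z_2)$. A hub then serves at most $N:=3MK$ input words and $N$ output words of (7.1).

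For such a word $\xi$, let $z_\xi$ be its position, $h_\xi$ its hub, $i_\xi$ the index of the hub, and $t_\xi$ the duration of a pass in its top box. In a shell we have $i_\xi\ge s'$, and both coordinates of $z_\xi$ lie in $[0,2i_\xi]$. Hence $|z_\xi-h_\xi|\le i_\xi$. By Lemma 7.3, $t_\xi\le C_0(s'/M+1)\le i_\xi+C_0$. In the corner square both quantities are bounded. With $C_1:=4(C_0+1)MK$, we obtain in all cases

$$
t_\xi+|z_\xi-h_\xi|\le2i_\xi+C_1 . \tag{8.1}
$$

A hub of index $i$ has distance $\ell'-1-2i$ from the center of the grid. For any two words we thus have

$$
|h_\xi-h_\eta|\le2\ell'-2-2i_\xi-2i_\eta . \tag{8.2}
$$

*The transport.* We give the run the length

$$
t_*:=2\ell'+2C_1+N(N+1).
$$

All upward passes start at time zero, and all downward passes end at time $t_*$. An input word $\xi$ is then available from time $t_\xi$, and an output word $\eta$ is needed at time $t_*-t_\eta$.

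Each hub has an input line and an output line. On these, words that we call *parcels* advance by one node per cycle. Parcels are initially zero, and enter the grid as zero.

On the input line, parcels move toward the hub along its row and its column. Parcels that arrive together are added, and copies of the sum leave along the row in both directions. On the output line, parcels move toward the hub along its column and are added. Copies of the sum leave along the row and the column. At the hub itself, the parcel of a line means the sum. Since each row and column contains two hubs, the number of tracks needed is an absolute constant.

We label a parcel by the time at which it passes its hub, modulo $N$ on input lines and modulo $N+1$ on output lines. We give the input words of each hub distinct labels, and likewise its output words. From time $t_\xi$ on, the node $z_\xi$ adds $\xi$ to each parcel with the label of $\xi$ that passes it on the input line toward $h_\xi$. The node $z_\eta$ adds to $\eta$ each parcel with the label of $\eta$ that reaches it on the output line from $h_\eta$. These additions are part of the cycles that move the parcels.

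*The product.* Fix an input word $\xi$ and an output word $\eta$. Let $z$ be the node in the row of $h_\xi$ and the column of $h_\eta$, so that $|h_\xi-z|+|z-h_\eta|=|h_\xi-h_\eta|$. Consider the times $t$ with

$$
t_\xi+|z_\xi-h_\xi|+|h_\xi-z|\;\le\;t\;\le\;t_*-t_\eta-|z_\eta-h_\eta|-|h_\eta-z| . \tag{8.3}
$$

By (8.1) and (8.2), this interval has length at least $N(N+1)+2$.

For $t$ in (8.3) and in one residue class modulo $N$, the parcel at $z$ coming from $h_\xi$ equals $\xi$. For $t$ in (8.3) and in one residue class modulo $N+1$, the output parcel at $z$ heading for $h_\eta$ has the label of $\eta$, and reaches $z_\eta$ in time. By the Chinese remainder theorem, some $t$ in (8.3) lies in both classes.

At one such time, the node $z$ adds $B_{\eta\xi}\xi$ to this output parcel, where $B_{\eta\xi}$ is the corresponding $w\times w$ block of $B$. These additions do not change the input parcels, so they can be made for all pairs $(\xi,\eta)$ without interference. Each output word has therefore received $\sum_\xi B_{\eta\xi}\xi$ when its downward pass begins. This is (7.1), and the proof is complete. ∎

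## 9. Conclusions

We have seen that, under (A1) and (A2) and for large enough interfaces, cross points and reflections add only a bounded number of iterations to the time information needs to cross a square checkerboard. On such a checkerboard, a logarithmic number of double sweeps also gives the exact solution. For other decompositions of bounded degree, (A3) decides whether the parallel method can converge from every initial guess at all. When it holds, $O(J)$ iterations suffice, independently of the mesh.

Gander and Zhang suggested that the optimal method with global communication contains a coarse space component [6]. In our method such a component is explicit. It is the solve (7.1) on the rims of the top boxes, and it is carried out entirely by transmission conditions between neighbors. Consequently, on square checkerboards and under our assumptions, a lower bound on the iteration count that grows with the frequency must restrict the transmission conditions, for example in cost, in stationarity, or in their knowledge of the medium.

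Our results have several limits. They concern the discrete problem in exact arithmetic, and constructing the transmission matrices requires a global factorization. We have not shown that the same counts can be reached with stationary conditions, or that facewise conditions suffice in (a) and (b). We also do not know whether the logarithm in (b) is needed, or whether $3\ell+O(1)$ iterations suffice in three dimensions.

## References

[1] B. D. O. Anderson and J. B. Moore, *Time-varying feedback laws for decentralized control*, IEEE Trans. Automat. Control, 26 (1981).

[2] X. Claeys and E. Parolin, *Robust treatment of cross points in optimized Schwarz methods*, Numer. Math., 151 (2022); arXiv:2003.06657.

[3] J. Galkowski, S. Gong, I. G. Graham, D. Lafontaine, and E. A. Spence, *Convergence of overlapping domain decomposition methods with PML transmission conditions applied to nontrapping Helmholtz problems*, arXiv:2404.02156.

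[4] M. J. Gander and G. H. Golub, *A non-overlapping optimized Schwarz method which converges with arbitrarily weak dependence on h*, in Proceedings of the 14th International Conference on Domain Decomposition Methods, 2003.

[5] M. J. Gander and F. Kwok, *Optimal interface conditions for an arbitrary decomposition into subdomains*, in Domain Decomposition Methods in Science and Engineering XIX, Springer, 2011, pp. 101–108.

[6] M. J. Gander and H. Zhang, *A class of iterative solvers for the Helmholtz equation: Factorizations, sweeping preconditioners, source transfer, single layer potentials, polarized traces, and optimized Schwarz methods*, SIAM Rev., 61 (2019); arXiv:1610.02270.

[7] M. J. Gander and H. Zhang, *Schwarz methods by domain truncation*, Acta Numer., 31 (2022); arXiv:2207.09791.

[8] A. George, *Nested dissection of a regular finite element mesh*, SIAM J. Numer. Anal., 10 (1973).

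[9] P. D. Johnson, F. Ticozzi, and L. Viola, *Exact stabilization of entangled states in finite time by dissipative quantum circuits*, Phys. Rev. A, 96 (2017).

[10] J. J. Karaganis, *On the cube of a graph*, Canad. Math. Bull., 11 (1968).

[11] H. Kobayashi, H. Hanafusa, and T. Yoshikawa, *Controllability under decentralized information structure*, IEEE Trans. Automat. Control, 23 (1978).

[12] H. T. Kung and C. E. Leiserson, *Systolic arrays (for VLSI)*, in Sparse Matrix Proceedings 1978, SIAM, 1979.

[13] W. Leng and L. Ju, *An additive overlapping domain decomposition method for the Helmholtz equation*, SIAM J. Sci. Comput., 41 (2019).

[14] W. Leng and L. Ju, *Trace transfer-based diagonal sweeping domain decomposition method for the Helmholtz equation: Algorithms and convergence analysis*, arXiv:2003.02585.

[15] P.-L. Lions, *On the Schwarz alternating method III: A variant for nonoverlapping subdomains*, in Third International Symposium on Domain Decomposition Methods for Partial Differential Equations, SIAM, 1990.

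[16] F. Nataf, F. Rogier, and E. de Sturler, *Optimal interface conditions for domain decomposition methods*, Technical report, CMAP, École Polytechnique, 1994.

[17] F. Nier, *Remarques sur les algorithmes de décomposition de domaines*, Séminaire Équations aux Dérivées Partielles, École Polytechnique, 1998–1999.

[18] M. Taus, L. Zepeda-Núñez, R. J. Hewett, and L. Demanet, *L-sweeps: A scalable, parallel preconditioner for the high-frequency Helmholtz equation*, J. Comput. Phys., 420 (2020).

[19] P. H. Worley and R. Schreiber, *Nested dissection on a mesh-connected processor array*, in New Computing Environments: Parallel, Vector and Systolic, SIAM, 1986.
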